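# Softmax Attention Denoises Every Sub-Gaussian Signal

Claude

*Autonomous unpublished manuscript*

*One Layer Unless Symmetry Forbids It, Two Layers Always*

Preprint, January 2027

**Abstract.** Gabet, Boursier and Boyer showed that two softmax heads, reading an infinite noisy prompt, represent the Bayes denoiser of a mixture of two isotropic Gaussians whose means have equal norms. They also showed that linear attention cannot approach its risk. We treat every sub-Gaussian signal, with the same attention operator. Two layers always approach the Bayes risk. One layer does so except on an explicitly characterized class of centrally symmetric laws, and it strictly outperforms linear attention for every non-Gaussian signal. We then count the heads needed for exact denoising of Gaussian mixtures with an arbitrary shared covariance. If the means have equal Mahalanobis norms and affine dimension $r<d$, then $\lceil d/(d-r)\rceil$ heads suffice for any number of components, and this bound is sharp. For at most $d$ affinely independent means of arbitrary norms, we characterize when finitely many heads suffice. Generically they do not, whereas two layers are exact.

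**Keywords** softmax attention · Gaussian mixtures · large-prompt limit · denoising · universal approximation · depth separation

## 1 Introduction

Softmax attention lets each query decide which tokens matter. Denoising is a natural test of this ability, since the optimal correction to an observation depends on where it falls within the data distribution.

We work with infinite prompts, so that a layer acts on the law of the noisy tokens. In this regime, Gabet, Boursier and Boyer (2026) prove the following theorem, titled *Exact representation and a softmax separation*. Let the signal be a mixture of two Gaussians in dimension $d\geq2$, with covariance $\gamma^2I_d\succ0$ and distinct means of equal norm. Let the noise have covariance $\xi^2I_d$. Then two heads represent the Bayes denoiser, one head does so exactly when $\gamma^2=\xi^2$, and linear attention stays a positive distance from the Bayes risk.

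Their construction uses all three restrictions: two components, isotropy and equal norms. We determine what happens without them.

**Contributions.** We describe all the maps that one layer can approximate, and then treat optimal risk and exact representation in turn.

- **What one layer can approximate.** On a sub-Gaussian prompt with a density and no center of symmetry, one layer is dense in $L^2$. On a symmetric non-Gaussian prompt, it reaches exactly the odd maps, up to constants (Theorem 1).
- **When the Bayes risk is reached.** For every sub-Gaussian signal, we give a necessary and sufficient condition for one layer to approach the Bayes risk. We show that two layers always do, and that the separation from linear attention holds for all non-Gaussian signals (Theorem 2). Gradient flow on a wide layer approaches the best one-layer risk (Proposition 4).
- **When the Bayes denoiser is represented exactly.** We find the sharp worst-case number of heads for equal-norm mixtures (Theorem 5). For at most $d$ affinely independent means, we characterize representability by finitely many heads and by one head (Theorem 6). A second layer removes the condition on the norms (Theorem 7).

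**Related work.** The closest work is that of Gabet et al. (2026), whose model we keep. Attention on measures goes back to Vuckovic et al. (2020), and its affine form on Gaussian prompts is used by Castin et al. (2025) and Boursier and Boyer (2026). Smart et al. (2025) denoise from a clean context, while Rosu et al. (2025) and Li et al. (2026) study attention as a diffusion denoiser. Smart et al. (2026) use noisy contexts, an RBF kernel and continuous depth. Their recovery theorem assumes an admissibility condition, which they verify for Gaussian priors. Their weights are independent of the prior, whereas ours may depend on it, as in the theorem we extend. Other universality theorems for attention use feed-forward blocks (Furuya et al., 2025) or additional linear layers (Hu et al., 2025; Liu et al., 2025).

Several of our tools are classical. With a query bias, density would follow from the theory of Leshno et al. (1993). Parity obstructions in bias-free networks appear in Basri et al. (2019). We compensate for the missing bias with a multiplicative form of Wiener's (1932) argument on translates. The obstruction in Theorem 6 compares complex poles, as Fefferman (1994) does for sigmoid networks, and factors exponential sums in the spirit of Ritt (1927). Proposition 8 adapts a construction of Mhaskar (1996). Proposition 4 is a lazy-regime argument (Chizat et al., 2019; Ji and Telgarsky, 2020); conditional results for attention in the mean-field regime are given by Petit et al. (2026).

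## 2 Population Attention on Sub-Gaussian Prompts

**Heads as cumulant gradients.** A law $\mu$ on $\mathbb R^d$ is *sub-Gaussian* if $\int e^{\lambda\|x\|^2}d\mu(x)<\infty$ for some $\lambda>0$. Set $\Lambda(u)=\log\int e^{u^\top x}d\mu(x)$. The head with parameters $U,V\in\mathbb R^{d\times d}$ is

$$
T_{U,V}[\mu](z)=\frac{\int e^{x^\top Uz}\,Vx\,d\mu(x)}{\int e^{x^\top Uz}\,d\mu(x)}=V\nabla\Lambda(Uz).
\tag{1}
$$

A *layer* is a finite sum of heads, and $\mathcal F_1$ is the set of layers. In a two-layer network, a first layer $\phi\in\mathcal F_1$ transforms both the query and the tokens. The output is $\sum_hT_{U_h,V_h}[\phi_\#\mu](\phi(z))$. We write $\mathcal F_2$ for the networks with at most two layers. We use no biases, residual connections or extra coordinates.

**The role of symmetry.** A random vector $W$ with mean $c$ is *symmetric* if $W-c$ and $c-W$ have the same law. A map $f$ is *odd* if $f(-z)=-f(z)$. Thus symmetry refers to the mean, while oddness refers to the origin.

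**Theorem 1 (Closure of one layer).** *Let $\mu$ be sub-Gaussian, with a density and with mean $c$. If $\mu$ is symmetric, assume that its density is positive. The closure of $\mathcal F_1$ in $L^2(\mu;\mathbb R^d)$ is as follows.*

| Prompt law | $c=0$ | $c\neq0$ |
|---|---|---|
| Gaussian | linear maps | affine maps |
| symmetric, not Gaussian | odd maps | odd maps plus constants |
| not symmetric | all of $L^2$ | all of $L^2$ |

A rank-one head computes a ridge function whose activation is determined by the prompt. The parameters can dilate this activation but cannot translate it. The proof shows that dilations are enough within each parity class. Non-Gaussianity supplies the odd maps, and asymmetry supplies the even ones.

## 3 Denoising: Symmetry Is the Only Obstruction

### 3.1 The Bayes risk for a general signal

Let $X$ be any sub-Gaussian vector in $\mathbb R^d$, $d\geq1$. We observe $Z=X+\varepsilon$, where $\varepsilon\sim\mathcal N(0,\xi^2I_d)$ is independent of $X$ and $\xi>0$. The prompt is the law $\mu_Z$ of $Z$. It is sub-Gaussian and has a smooth positive density $p$. Characteristic functions show that $Z$ is symmetric if and only if $X$ is.

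By Tweedie's formula (Efron, 2011), the Bayes denoiser is

$$
f^\star(z)=\mathbb E[X\mid Z=z]=z+\xi^2\nabla\log p(z).
\tag{2}
$$

The excess risk of a predictor $f$ is

$$
\mathcal E(f)=\mathbb E\|X-f(Z)\|^2-\mathbb E\|X-f^\star(Z)\|^2=\|f-f^\star\|_{L^2(\mu_Z)}^2.
$$

Let $\Delta_1$, $\Delta_2$ and $\Delta_{\rm aff}$ be its infima over $\mathcal F_1$, $\mathcal F_2$ and the affine maps. A linear-attention head computes $V(\int xx^\top d\mu)Uz$. Hence $\Delta_{\rm aff}$ is a lower bound for linear attention of any width and depth.

**Theorem 2 (Optimal denoising and a general softmax separation).** *Let $X$ be sub-Gaussian.*

1. *$\Delta_1=0$ if and only if either $X$ is not symmetric, or there is $b\in\mathbb R^d$ such that*
$$
p(z)=e^{2b^\top z}p(-z)\qquad\text{for all }z.
\tag{3}
$$
2. *$\Delta_2=0$. When $\Delta_1>0$, one head in the first layer is enough.*
3. *$\Delta_1<\Delta_{\rm aff}$ if and only if $X$ is not Gaussian, where degenerate Gaussian laws count as Gaussian.*

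Condition (3) says that $p$ is an exponential tilt of an even density. For a symmetric signal, $f^\star$ is odd around the mean while every layer is odd around the origin, in both cases up to a constant. Condition (3) is what reconciles these two symmetries. When it fails, a first layer can destroy the symmetry of the prompt without losing information.

### 3.2 Gaussian mixtures

For finite mixtures the criterion is algebraic, even when the covariances differ.

**Corollary 3 (Arbitrary finite mixtures).** *Let $X\sim\sum_k\pi_k\mathcal N(m_k,\Gamma_k)$, with distinct components, $\pi_k>0$ and $\Gamma_k\succeq0$. Set $S_k=\Gamma_k+\xi^2I_d$ and $c=\mathbb EX$. Then $\Delta_1>0$ if and only if $X$ is symmetric and no vector $b$ satisfies*

$$
S_kb=c\quad\text{and}\quad b^\top(m_k-c)=0\qquad\text{for all }k.
$$

In particular, one layer approaches the Bayes risk whenever the weights are pairwise distinct and the means are not all equal. No condition on the norms is needed.

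### 3.3 Learning the denoiser

The value $\Delta_1$ can be approached from an initialization that uses no knowledge of the signal.

**Proposition 4 (Gradient flow on a wide layer).** *Draw $U_1(0),U_2(0),\ldots$ independently from a law with full support, and set $V_h(0)=0$. Let $f_t^H$ be the $H$-head layer at time $t$ under gradient flow of $\mathcal E$ in all the parameters $(U_h,V_h)_{h\leq H}$. For every $t>0$, almost surely, $\mathcal E(f_t^H)\to\Delta_1$ as $H\to\infty$.*

## 4 Exact Denoising: Counting Heads and Layers

We now take $X\sim\sum_{k=1}^M\pi_k\mathcal N(m_k,\Gamma)$, with $M\geq2$ distinct means, positive weights and any $\Gamma\succeq0$. Set $S=\Gamma+\xi^2I_d$, and define the probability vector

$$
\tilde\pi_k\propto\pi_k\exp\left(-\tfrac12m_k^\top S^{-1}m_k\right).
$$

Formula (2) becomes

$$
f^\star(z)=\Gamma S^{-1}z+\xi^2S^{-1}\frac{\sum_k\tilde\pi_ke^{m_k^\top S^{-1}z}m_k}{\sum_k\tilde\pi_ke^{m_k^\top S^{-1}z}}.
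\tag{4}
$$

Let $H^\star$ be the least number of heads in a layer equal to $f^\star$, with $H^\star=\infty$ if no such layer exists. Let $D=\operatorname{span}\{m_k-m_l\}$ and $r=\dim D$. Set

$$
H_0=\left\lceil\frac d{d-r}\right\rceil,\qquad\text{with }H_0=\infty\text{ if }r=d.
$$

### 4.1 Equal norms

**Theorem 5 (Sharp head count).** *If $m_k^\top S^{-1}m_k$ does not depend on $k$, then $H^\star\leq H_0$. In particular, two heads suffice whenever $r\leq d/2$, for any $M$.*

*Suppose in addition that $\Gamma=\gamma^2I_d$ with $0<\gamma\neq\xi$, and that the covariance of $\sum_k\pi_k\delta_{m_k}$ is a multiple of the orthogonal projector onto $D$. Then $H^\star=H_0$.*

A centered regular simplex with uniform weights shows that the bound is attained for every $1\leq r\leq d$. Thus $d$ heads can be necessary when $r=d-1$, and exact representation can be impossible when $r=d$.

The count has a simple origin. The prompt is Gaussian in the $d-r$ directions orthogonal to $D$, so each head can supply a linear correction of rank $d-r$ without changing its gate. The correction needed can have rank $d$. The two-head construction of Gabet et al. also exploits directions that the gate cannot see.

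### 4.2 Unequal norms

**Theorem 6 (Exact representability).** *Assume that the means are affinely independent and $M\leq d$.*

1. *$H^\star<\infty$ if and only if either $\tilde\pi=\pi$, or $\tilde\pi$ is a rearrangement of $\pi$ and $\mathbb EX\neq0$. In both cases $H^\star\leq H_0$.*
2. *If $\Gamma\succ0$, then $H^\star=1$ if and only if some permutation $\sigma$ satisfies, for all $j,k,l$,*
$$
\tilde\pi_{\sigma(k)}=\pi_k,\qquad
(m_{\sigma(k)}-m_{\sigma(l)})^\top(\Gamma^{-1}-S^{-1})m_{\sigma(j)}=(m_k-m_l)^\top S^{-1}m_j.
\tag{5}
$$

For $\Gamma\succ0$ and at most $d/2+1$ affinely independent means, this determines $H^\star\in\{1,2,\infty\}$ completely. In the isotropic equal-norm case, (5) reduces to the condition $\gamma^2=\xi^2$ of Gabet et al.

**Two components.** Let $M=2$, $d\geq2$ and $\delta=m_1^\top S^{-1}m_1-m_2^\top S^{-1}m_2$. Corollary 3 and Theorem 6 give three regimes.

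| Parameters | One layer |
|---|---|
| $\delta\in\{0,\ 4\log(\pi_1/\pi_2)\}$ | two heads are exact |
| any other $\delta$, with $\pi_1\neq\pi_2$ | $\Delta_1=0$, but the infimum is not attained |
| $\delta\neq0$ and $\pi_1=\pi_2$ | $\Delta_1>0$ |

If $\delta=4\log(\pi_1/\pi_2)\neq0$, the heavier component has the larger norm, so $\mathbb EX\neq0$ holds automatically. The theorem of Gabet et al. is the isotropic case with $\delta=0$.

### 4.3 When no single layer is exact

Exactness can be restored by moving the origin to a point equidistant from the means. A first attention layer can perform this translation.

**Theorem 7 (Exact denoising with two layers).** *Assume that $r<d$ and $\mathbb EX\neq0$. Assume also that $(m_k-o)^\top S^{-1}(m_k-o)$ is independent of $k$ for some $o\in\mathbb R^d$, as is always the case for affinely independent means. Then two layers of $H_0$ heads each represent $f^\star$ exactly.*

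For $2\leq M\leq d/2+1$ and almost every choice of means and weights, two layers of two heads are therefore exact, while no single layer is. In the last row of the table, these four heads attain a risk that one layer cannot even approach.

For typical weights, one layer still approximates $f^\star$ quickly.

**Proposition 8 (Approximation rate).** *Fix the means, $\Gamma$ and $\xi$. For Lebesgue-almost every weight vector, there are $C,\kappa>0$ such that, for all $H$, the infimum of $\mathcal E$ over $H$-head layers is at most $C\exp(-\kappa H^{1/(2r)})$.*

Thus $O(\log^{2r}(1/\epsilon))$ heads give excess risk $\epsilon$. The constants depend on the mixture, and no bound is imposed on the value matrices.

## 5 Conclusion

Softmax attention has a strict advantage over linear attention for every non-Gaussian sub-Gaussian signal. Its only obstacle to the Bayes risk is a symmetry of the prompt, which a second layer removes. Exact representation is more rigid, and depends on the affine geometry of the means and on the weights. These results concern infinite prompts and parameters adapted to the signal law. Finite-prompt rates and the training dynamics of the exact small networks are not addressed here.

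# Appendix

| Main-text result | Proof location |
|---|---|
| Theorem 1 | A.2, using A.1 |
| Theorem 2, Corollary 3, Proposition 4 | B.1, B.2, B.3 |
| Theorem 5 | C.2, using C.1 |
| Theorem 6 | C.4, using C.1 and C.3 |
| Theorem 7, Proposition 8 | C.5, C.6 |

## A Proofs for Section 2

### A.1 Growth and dilations (preparation for Theorem 1)

**Lemma 9 (Growth).** *If $\mu$ is sub-Gaussian, the derivatives of $\Lambda$ of order $k\geq1$ are $O((1+\|u\|)^k)$. Consequently, $U\mapsto\varphi_U:=\nabla\Lambda(U\,\cdot)$ is a smooth map into $L^2(\mu;\mathbb R^d)$.*

*Proof.* Let $c$ be the mean of $\mu$. Jensen's inequality gives $\Lambda(u)\geq-\|u\|\|c\|$. For $\|x\|\geq\|c\|+4\|u\|/\lambda$, it follows that

$$
u^\top x-\Lambda(u)\leq2\|u\|\|x\|\leq\lambda\|x\|^2/2.
$$

The $k$-th absolute moment of the tilted law $e^{u^\top x-\Lambda(u)}d\mu(x)$ is therefore at most

$$
(\|c\|+4\|u\|/\lambda)^k+\int\|x\|^ke^{\lambda\|x\|^2/2}d\mu(x).
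$$

The derivatives of $\Lambda$ are the cumulants of this law, which proves the bound. Smoothness follows by dominated convergence. ∎

**Lemma 10 (Dilations detect a parity class).** *Let $h:\mathbb R\to\mathbb R$ be continuous, even (respectively odd) and not identically zero, with $|h(t)|\leq C\min(|t|,t^2)$. Let $q$ satisfy $\int(1+\|z\|^2)|q(z)|\,dz<\infty$. If*

$$
\int h(a^\top z)q(z)\,dz=0\qquad\text{for every }a\in\mathbb R^d,
$$

*then the even (respectively odd) part of $q$ vanishes almost everywhere.*

*Proof.* The other part of $q$ contributes nothing to these integrals, so we may assume that $q$ and $h$ have the same parity. Fix $a\neq0$, and let $\nu$ be the image of $q(z)\,dz$ under $z\mapsto a^\top z$. This signed measure has a density with the same parity. Hence

$$
\int_0^\infty h(\tau t)\,d\nu(t)=0\qquad\text{for every }\tau>0.
\tag{6}
$$

On the strip $1<\operatorname{Re}s<2$, the integrals

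$$
\widehat h(s)=\int_0^\infty h(t)t^{-s-1}dt,\qquad\widehat\nu(s)=\int_0^\infty t^s\,d\nu(t)
$$

converge absolutely and are holomorphic. Multiply (6) by $\tau^{-s-1}$ and integrate in $\tau$. Fubini's theorem gives $\widehat h\,\widehat\nu=0$ on the strip.

On the line $\operatorname{Re}s=3/2$, the function $\widehat h$ is the Fourier transform of the nonzero integrable function $y\mapsto h(e^y)e^{-3y/2}$. Thus $\widehat h\not\equiv0$, and the identity theorem gives $\widehat\nu\equiv0$. On the same line, $\widehat\nu$ is the Fourier transform of the finite measure $t^{3/2}d\nu(t)$ in the variable $\log t$. So $\nu$ vanishes on $(0,\infty)$, and by parity on $\mathbb R$.

We obtain $\int e^{\mathrm ia^\top z}q(z)\,dz=0$ for every $a\neq0$, and therefore $q=0$. ∎

### A.2 Closure of one layer (proof of Theorem 1)

If $\mu=\mathcal N(c,\Sigma)$, the heads are the maps $V(c+\Sigma Uz)$, which gives the first row. Assume now that $\mu$ is not Gaussian. Let $p$ be its density and $\Sigma\succ0$ its covariance.

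**Step 1: Ridge functions.** Let $\mathcal G$ be the closed span in $L^2(\mu)$ of the scalar functions $v^\top\nabla\Lambda(Uz)$. The rows of the value matrices are free, so the closure of $\mathcal F_1$ is $\mathcal G^d$. Define

$$
g_u(t)=u^\top\nabla\Lambda(tu),\qquad\text{so that}\quad g_u(0)=u^\top c,\quad g_u'(0)=u^\top\Sigma u.
$$

Taking $U=ua^\top$ and $v=u$ shows that $g_u(a^\top z)\in\mathcal G$ for all $u$ and $a$. In particular, $\mathcal G$ contains the constant $g_u(0)$, hence all constants when $c\neq0$.

By Lemma 9, $|g_u(t)-g_u(0)|\leq C|t|$. So $(g_u(\tau a^\top z)-g_u(0))/\tau$ converges in $L^2(\mu)$ to $g_u'(0)\,a^\top z$ as $\tau\to0$. Thus $\mathcal G$ contains the linear functions. It therefore contains $h_u^\pm(a^\top z)$, where

$$
h_u^+(t)=\frac{g_u(t)+g_u(-t)}2-g_u(0),\qquad
h_u^-(t)=\frac{g_u(t)-g_u(-t)}2-g_u'(0)t.
$$

These functions are smooth, vanish at $0$ together with their first derivatives, and grow at most linearly. They satisfy the bound in Lemma 10.

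**Step 2: Nonvanishing.** Suppose that $h_u^-\equiv0$ for all $u$. Integration over $[0,1]$ gives $\Lambda(u)+\Lambda(-u)=u^\top\Sigma u$. The difference of two independent samples from $\mu$ is then Gaussian. Cramér's theorem (1936) states that independent real variables with a Gaussian sum are themselves Gaussian. Applied to every projection, it makes $\mu$ Gaussian, a contradiction. So some $h_u^-$ is nonzero.

Similarly, if $h_u^+\equiv0$ for all $u$, then $\Lambda(u)-\Lambda(-u)=2u^\top c$, so $\mu$ is symmetric. Hence some $h_u^+$ is nonzero whenever $\mu$ is not symmetric.

**Step 3: The orthogonal complement.** Let $\psi\perp\mathcal G$. By Cauchy–Schwarz, $q=\psi p$ satisfies the integrability condition of Lemma 10. A nonzero $h_u^-$ shows that $q$ is even.

If $\mu$ is not symmetric, a nonzero $h_u^+$ shows that $q$ is also odd. Then $\psi=0$, and $\mathcal G=L^2(\mu)$.

If $\mu$ is symmetric, the evenness of $q$ makes $\psi$ orthogonal to every odd function in $L^2(\mu)$. So $\mathcal G$ contains these functions. Conversely, $\nabla\Lambda-c$ is odd, so every head is an odd map plus $Vc$. Since $p>0$, the odd functions form a closed subspace, as one sees by extracting almost everywhere convergent subsequences. Adding the constants preserves closedness. This gives the second row. ∎

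## B Proofs for Section 3

### B.1 Optimal risk and separation (proof of Theorem 2)

Let $c=\mathbb EZ$. The number $\Delta_1$ is the squared distance from $f^\star$ to the space described in Theorem 1.

**One layer.** If $Z$ is not symmetric, this space is all of $L^2$, and $\Delta_1=0$.

If $Z\sim\mathcal N(c,\Sigma)$, then (3) holds with $b=\Sigma^{-1}c$. The map $f^\star(z)=z-\xi^2\Sigma^{-1}(z-c)$ is affine, and linear when $c=0$, so $\Delta_1=0$.

Let $Z$ be symmetric and non-Gaussian. If $c=0$, then (3) holds with $b=0$ and $f^\star$ is odd, so $\Delta_1=0$. If $c\neq0$, then $\Delta_1=0$ exactly when $f^\star(z)+f^\star(-z)$ is constant. By (2), this means that $\log p(z)-\log p(-z)$ has a constant gradient. That function vanishes at $0$, so the condition is equivalent to (3).

**Two layers.** We may assume that $\Delta_1>0$. Then $Z$ is symmetric and non-Gaussian, and $c\neq0$. We claim that $\varphi_U(Z)$ is not symmetric for some invertible $U$.

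Suppose otherwise. Symmetry is preserved under $L^2$ limits, so by Lemma 9 the vector $\varphi_U(Z)$ is symmetric for every $U$. Take $U=\tau uc^\top/\|c\|^2$, with $u\neq0$ and $\tau\neq0$. Then

$$
u^\top\varphi_U(Z)=g_u(Y),\qquad Y=\tau c^\top Z/\|c\|^2.
$$

The variable $Y$ has a positive density and is symmetric about $\tau$. Its quantile function $Q$ is a homeomorphism from $(0,1)$ onto $\mathbb R$, with $Q(s)+Q(1-s)=2\tau$.

The matrix $\nabla^2\Lambda$ is the covariance of a law with a density, so it is positive definite. Hence $g_u$ is strictly increasing, and $g_u(Y)$ has quantile function $g_u\circ Q$. The symmetry of $g_u(Y)$ now reads

$$
g_u(\tau+y)+g_u(\tau-y)=2g_u(\tau)\qquad\text{for all }y.
$$

Thus $g_u''(\tau)=0$ for all $\tau\neq0$. Every $u^\top Z$ is then Gaussian, a contradiction. This proves the claim.

Use this $\phi=\varphi_U$ as the first layer. Since $\nabla^2\Lambda\succ0$, it is injective and is a diffeomorphism onto its image. It has at most linear growth by Lemma 9. So $\phi_\#\mu_Z$ is sub-Gaussian, has a density and is not symmetric. By Theorem 1, a second layer approximates $f^\star\circ\phi^{-1}$ arbitrarily well in $L^2(\phi_\#\mu_Z)$. Hence $\Delta_2=0$.

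**Separation.** If $X$ is Gaussian, then $\Delta_1=\Delta_{\rm aff}=0$. Otherwise $Z$ is not Gaussian, by Cramér's theorem. Then $\log p$ is not quadratic, so $f^\star$ is not affine. Let $\ell$ be the orthogonal projection of $f^\star$ onto the affine maps. We have $\Delta_{\rm aff}=\mathcal E(\ell)>0$, which settles the case $\Delta_1=0$.

If $\Delta_1>0$, then $Z$ is symmetric about $c\neq0$. The closure of $\mathcal F_1$ contains the affine maps, so $\Delta_1\leq\Delta_{\rm aff}$. Suppose that equality holds. Then $f^\star-\ell$ is orthogonal to all odd maps, so the integrable map $q=(f^\star-\ell)p$ is even.

Orthogonality to constants gives $\ell(c)=\mathbb Ef^\star(Z)=c$. Therefore $\ell(2c-z)=2c-\ell(z)$. By (2) and the symmetry of $p$, the same identity holds for $f^\star$. Hence $q(2c-z)=-q(z)$, and

$$
q(z+2c)=-q(-z)=-q(z).
$$

The function $\|q\|$ is periodic and integrable on $\mathbb R^d$, so it vanishes. This makes $f^\star$ affine, a contradiction. ∎

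### B.2 Finite mixtures (proof of Corollary 3)

By Theorem 2, it suffices to rewrite (3) for a symmetric mixture. In that case $p(-z)=p(z+2c)$, so (3) says that $p(z)=e^{2b^\top z}p(z+2c)$. Completing the square gives

$$
e^{2b^\top z}\mathcal N(z+2c;m_k,S_k)
=e^{2b^\top(m_k-2c+S_kb)}\,\mathcal N\bigl(z;m_k+2(S_kb-c),S_k\bigr).
$$

Distinct Gaussian densities are linearly independent (Yakowitz and Spragins, 1968). Under (3), the finite set of means with covariance $S_k$ is therefore invariant under translation by $2(S_kb-c)$. This forces $S_kb=c$. Each component is then mapped to itself, and equality of the weights gives $b^\top(m_k-c)=0$. The same formula proves the converse. ∎

### B.3 Gradient flow (proof of Proposition 4)

Write $\theta=(\mathbf U,\mathbf V)$ for all the parameters, with the Euclidean norm, and $\mathcal E(\theta)$ for the excess risk. It is smooth by Lemma 9. Its initial value $E_0=\|f^\star\|_{L^2}^2$ does not depend on $H$. The energy identity gives

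$$
\|\theta_s-\theta_0\|^2\leq s\int_0^s\|\dot\theta_{s'}\|^2ds'\leq sE_0,
\tag{7}
$$

so the flow exists for all times.

Fix $\epsilon>0$. Choose a layer $\sum_{j=1}^JV_j^\circ\varphi_{U_j^\circ}$ with distinct $U_j^\circ$ and excess risk below $\Delta_1+\epsilon$. By continuity, we can choose $\eta>0$ with two properties. First, the balls of radius $2\eta$ around the $U_j^\circ$ are disjoint. Second, the excess risk stays below $\Delta_1+2\epsilon$ when each $\varphi_{U_j^\circ}$ is replaced by any average of maps $\varphi_U$ with $U$ in the $j$-th ball.

Let $N_j$ count the heads initialized within distance $\eta$ of $U_j^\circ$. Almost surely, $N_j\to\infty$ as $H\to\infty$. Set $\bar V_h=V_j^\circ/N_j$ for these heads, and $\bar V_h=0$ for the others. Then

$$
\|\bar{\mathbf V}\|^2=\sum_j\|V_j^\circ\|_F^2/N_j\longrightarrow0.
$$

Let $t_0=\min\{t,\eta^2/(1+E_0)\}$. For $s\leq t_0$, (7) implies $\mathcal E(\mathbf U_s,\bar{\mathbf V})\leq\Delta_1+2\epsilon$. The risk is convex in $\mathbf V$, so

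$$
\frac d{ds}\,\frac12\|\mathbf V_s-\bar{\mathbf V}\|^2
=\langle\nabla_{\mathbf V}\mathcal E(\theta_s),\bar{\mathbf V}-\mathbf V_s\rangle
\leq\Delta_1+2\epsilon-\mathcal E(\theta_s).
$$

Integrating over $[0,t_0]$ and using the monotonicity of the risk gives

$$
\Delta_1\leq\mathcal E(\theta_t)\leq\Delta_1+2\epsilon+\frac{\|\bar{\mathbf V}\|^2}{2t_0}.
$$

Let $H\to\infty$, and then let $\epsilon\to0$ along a sequence. ∎

## C Proofs for Section 4

### C.1 Whitening and a block construction (preparation for Theorems 5–7)

We express tokens and queries in the coordinates $S^{-1/2}z$, and leave the outputs unchanged. This amounts to the bijective change of parameters $(U,V)\mapsto(S^{1/2}US^{1/2},VS^{1/2})$. The prompt becomes $\sum_k\pi_k\mathcal N(n_k,I_d)$, with $n_k=S^{-1/2}m_k$. Define

$$
G(u)=\frac{\sum_k\pi_ke^{n_k^\top u}n_k}{\sum_k\pi_ke^{n_k^\top u}},
$$

and define $\tilde G$ in the same way with the weights $\tilde\pi_k$. By (1) and (4),

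$$
T_{U,V}(z)=V\bigl(Uz+G(Uz)\bigr),\qquad f^\star(z)=Az+B\tilde G(z),
$$

where $A=\Gamma S^{-1/2}$, and $B=\xi^2S^{-1/2}$ is invertible. The maps $G$ and $\tilde G$ are bounded. So a layer equals $f^\star$ if and only if

$$
\sum_hV_hU_h=A\qquad\text{and}\qquad\sum_hV_hG(U_hz)=B\tilde G(z)\quad\text{for all }z.
\tag{8}
$$

From now on, $D=\operatorname{span}\{n_k-n_l\}$ and $P$ is the orthogonal projector onto $D$. The vector $n_\perp=(I-P)n_k$ does not depend on $k$. We have $G(u)=G(Pu)$ and $G=n_\perp+PG$. Set $\bar n=G(0)=S^{-1/2}\mathbb EX$.

**Lemma 11 (Adding an affine map to a gate).** *Let $r<d$. For any matrices $R,U,V$, the map $z\mapsto Rz+v+VPG(Uz)$ is a sum of $H_0$ heads in each of the following cases:*

- *(a) $n_\perp\neq0$ and $v\neq0$;*
- *(b) $n_\perp=0$ and $v=0$;*
- *(c) $n_\perp=0$ and $\bar n\neq0$.*

*Proof.* The head with $U_h=PU_h'+(I-P)U_h''$ and $V_h=V_h'P+V_h''(I-P)$ equals

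$$
V_h'P\bigl(U_h'z+G(U_h'z)\bigr)+V_h''\bigl((I-P)U_h''z+n_\perp\bigr).
$$

The two terms have independent parameters. Take $U_1'=U$, $V_1'=V$, and $U_h'=V_h'=0$ for $h\geq2$. It remains to produce $(R-VPU)z+v$.

The second terms add up to $\mathsf V(\mathsf Uz+\mathsf n)$. Here $\mathsf n=(n_\perp,\ldots,n_\perp)$, and

$$
\mathsf U:\mathbb R^d\to(D^\perp)^{H_0},\qquad\mathsf V:(D^\perp)^{H_0}\to\mathbb R^d
$$

are arbitrary linear maps. Since $H_0(d-r)\geq d$, we can choose $\mathsf V$ onto. In case (a), we can also require $\mathsf V\mathsf n=v$, because both vectors are nonzero. Then choose $\mathsf U$ with $\mathsf V\mathsf U=R-VPU$. This settles (a) and (b).

In case (c), only the constant $v$ is missing. Since $r\geq1$, we have $H_0\geq2$. The first term of the second head is the constant $V_2'\bar n$, and we reset $V_2'$ to make it equal to $v$. ∎

### C.2 Equal norms (proof of Theorem 5)

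Equal norms mean that $\tilde G=G$, so $f^\star(z)=Az+Bn_\perp+BPG(z)$. When $r<d$, case (a) or (b) of Lemma 11 gives $H^\star\leq H_0$. When $r=d$, this bound is trivial.

Under the additional assumptions, $S$ is a multiple of the identity. The Jacobian of $G$ at $0$ is the covariance of $\sum_k\pi_k\delta_{n_k}$, which is then a positive multiple of $P$. Suppose that $H$ heads represent $f^\star$. Differentiating the second identity in (8) at $0$ gives $\sum_hV_hPU_h=BP$. Subtracting this from the first identity, we obtain

$$
\sum_{h=1}^HV_h(I-P)U_h=A-BP=\frac{\gamma^2I-\xi^2P}{\sqrt{\gamma^2+\xi^2}}.
$$

The right side is invertible, and each term on the left has rank at most $d-r$. Hence $H(d-r)\geq d$. ∎

### C.3 Complex poles determine the weights (preparation for Theorem 6)

**Lemma 12 (Rigidity of the weights).** *If the means are affinely independent and (8) holds with finitely many heads, then $\tilde\pi$ is a rearrangement of $\pi$.*

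*Proof.* Index the components by $0,\ldots,r$. Restrict $z$ to $D$, with coordinates $x_k=(n_k-n_0)^\top z$ for $1\leq k\leq r$. Apply $B^{-1}$ to the second identity in (8). Then apply an affine function that equals $1$ at $n_0$ and $0$ at the other means. We obtain

$$
\frac{\tilde\pi_0}{\tilde E(x)}=C_0+\sum_h\frac{N_h(x)}{E_h(x)},\qquad
\tilde E(x)=\tilde\pi_0+\sum_{k=1}^r\tilde\pi_ke^{x_k},\qquad
E_h(x)=\sum_{k=0}^r\pi_ke^{a_{hk}^\top x}.
\tag{9}
$$

Here $a_{hk}\in\mathbb R^r$, and $N_h$ is a linear combination of the exponentials in $E_h$. The identity extends meromorphically to $\mathbb C^r$.

**The case $r=1$.** After merging terms and absorbing constants, (9) reads

$$
\frac{\tilde\pi_0}{\tilde\pi_0+\tilde\pi_1e^x}=C_1+\sum_j\frac{c_j}{\pi_0+\pi_1e^{a_jx}},
$$

with $c_j\neq0$ and distinct nonzero real numbers $a_j$. Set $b=\log(\pi_0/\pi_1)$ and $\tilde b=\log(\tilde\pi_0/\tilde\pi_1)$. The poles on the left lie on the line $\operatorname{Re}x=\tilde b$, with spacing $2\pi$. Those of the $j$-th term lie on $\operatorname{Re}x=b/a_j$, with spacing $2\pi/|a_j|$.

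If $b=0$, all poles are imaginary, so $\tilde b=0$. If $b\neq0$, the lines are distinct and no poles cancel. There is then exactly one term, and comparing the spacings gives $|a_j|=1$. In both cases $\tilde b=\pm b$, which is the claim.

**The case $r\geq2$.** We proceed in three steps.

*Step 1: One head carries all the poles.* Let $\mathcal Z=\{x\in\mathbb C^r:\tilde E(x)=0\}$. This is a complex manifold, since $\nabla\tilde E$ never vanishes. The coordinatewise exponential is a covering of

$$
\mathcal Y=\{w\in(\mathbb C\setminus\{0\})^r:\ell(w)=0\},\qquad\ell(w)=\tilde\pi_0+\sum_{k\geq1}\tilde\pi_kw_k,
$$

by $\mathcal Z$, and its fibers are cosets of $2\pi\mathrm i\mathbb Z^r$.

The set $\mathcal Y$ is the complement of $r$ distinct hyperplanes in a complex affine space of dimension $r-1\geq1$. It is therefore connected. Take a small loop in $\mathcal Y$ around $\{w_k=0\}$, near a point where the other coordinates are nonzero. It lifts to a path from $x$ to $x+2\pi\mathrm ie_k$. These paths connect each fiber, so $\mathcal Z$ is connected.

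Clearing denominators in (9) shows that $\prod_hE_h$ vanishes on $\mathcal Z$. By the identity theorem, one factor $E=E_h$ vanishes on all of $\mathcal Z$.

*Step 2: Reduction to a polynomial.* Group the terms of $E$ by the class of their exponent modulo $\mathbb Z^r$. Translation by $2\pi\mathrm ij$, for $j\in\mathbb Z^r$, preserves $\mathcal Z$. It multiplies the groups by distinct characters of $\mathbb Z^r$. Distinct characters are linearly independent, so each group vanishes on $\mathcal Z$.

Write one nonempty group as $e^{a^\top x}Q(e^{x_1},\ldots,e^{x_r})$, where $Q$ is a polynomial divisible by no $w_k$. This polynomial is nonzero because the weights are positive. It has at most $r+1$ monomials. It vanishes on $\mathcal Y$, which is dense in $\{\ell=0\}$, so $\ell$ divides $Q$.

*Step 3: The Newton polytope.* Let $K$ be the convex hull of the exponents of $Q$. The Newton polytope of a product is the Minkowski sum of those of its factors. Hence $K=K_0+K'$ for some polytope $K'$, where $K_0=\operatorname{conv}(0,e_1,\ldots,e_r)$.

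In particular, $K$ has dimension $r$ and at least $r+1$ vertices. So $K$ is a simplex, and $Q$ has exactly $r+1$ monomials. Its coefficients are thus $\pi_0,\ldots,\pi_r$ in some order.

An outer facet normal of $K_0$ exposes a face of $K$ that contains a translate of that facet. It is therefore an outer facet normal of $K$. This accounts for all $r+1$ facets of $K$. Since no $w_k$ divides $Q$, we conclude that $K=NK_0$ for an integer $N\geq1$. Thus

$$
Q(w)=q_0+\sum_{k=1}^rq_kw_k^N,\qquad q_k>0.
$$

Substituting $w_1=-(\tilde\pi_0+\sum_{k\geq2}\tilde\pi_kw_k)/\tilde\pi_1$ must give the zero polynomial. If $N\geq2$, the coefficient of the monomial $w_2$ in the result is $(-1)^NNq_1\tilde\pi_0^{N-1}\tilde\pi_2/\tilde\pi_1^N\neq0$. Hence $N=1$, and $Q$ is a scalar multiple of $\ell$. The coefficients of each sum to one, so $Q=\ell$. ∎

### C.4 Exact representability (proof of Theorem 6)

**Finitely many heads: necessity.** Lemma 12 shows that $\tilde\pi$ is a rearrangement of $\pi$. If $\bar n=0$, evaluating (8) at $0$ gives $\sum_k\tilde\pi_kn_k=0=\sum_k\pi_kn_k$. Affine independence then forces $\tilde\pi=\pi$.

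**Finitely many heads: sufficiency.** Here $r=M-1<d$. The case $\tilde\pi=\pi$ is covered by Theorem 5. Assume now that $\tilde\pi_{\sigma(k)}=\pi_k$ and $\bar n\neq0$.

The points $Pn_k$ form an affine basis of $D$. So there are a matrix $L=LP$ and a vector $t$ such that $Ln_k+t=n_{\sigma(k)}$ for all $k$. The vector $t$ is the image of $0\in D$, so it is an affine combination of the means. Hence $(I-P)t=n_\perp$. Reindexing the sums in $\tilde G$ by $\sigma$ gives $\tilde G(z)=t+LPG(L^\top z)$. Therefore

$$
f^\star(z)=Az+Bt+BLPG(L^\top z).
$$

If $n_\perp\neq0$, then $Bt\neq0$ and case (a) of Lemma 11 applies. Otherwise case (c) applies.

**One head: necessity.** Set $J=\xi^2\Gamma^{-1}$ and write $V=BL$. For one head, (8) becomes

$$
LU=J^{-1},\qquad LG(Uz)=\tilde G(z).
\tag{10}
$$

So $L$ and $U$ are invertible, with $U^{-1}=JL$. The ranges of $G$ and $\tilde G$ both equal the relative interior of the simplex of means. Hence $L$ permutes its vertices, say $Ln_k=n_{\sigma(k)}$.

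Given this, compare the logarithms of the ratios of barycentric coordinates in (10), with $z=JLy$. The second identity in (10) is equivalent to

$$
\tilde\pi_{\sigma(k)}=\pi_k\ \text{ for all }k,\qquad
x^\top y=(Lx)^\top JLy\ \text{ for all }x\in D,\ y\in\mathbb R^d.
\tag{11}
$$

Take $x=n_k-n_l$ and $y=n_j$. Since $S^{-1/2}JS^{-1/2}=\Gamma^{-1}-S^{-1}$, this gives (5).

**One head: sufficiency.** Assume (5). Let $\chi$ be the affine bijection of $n_\perp+D$ with $\chi(n_k)=n_{\sigma(k)}$, and let $L_0:D\to D$ be its linear part. Taking linear and affine combinations in (5) gives

$$
x^\top y=(L_0x)^\top J\chi(y)\qquad\text{for }x\in D,\ y\in n_\perp+D.
\tag{12}
$$

Let $D'=(JD)^\perp$, which is a complement of $D$ because $J\succ0$. With $y=n_\perp$, (12) shows that $\chi(n_\perp)\in D'$. This vector also lies in $n_\perp+D$, so it vanishes if and only if $n_\perp=0$. There is thus an isomorphism $D^\perp\to D'$ that sends $n_\perp$ to $\chi(n_\perp)$.

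Together with $L_0$, it defines an invertible matrix $L$ with $Ln_k=n_{\sigma(k)}$. The bilinear identity in (11) holds for $y\in D$, by taking differences in (12). It holds for $y\in D^\perp$ because both sides vanish. Hence $U=(JL)^{-1}$ and $V=BL$ satisfy (10). ∎

### C.5 Two exact layers (proof of Theorem 7)

The points equidistant from all the $n_k$ include an affine space $o_0+D^\perp$, with $o_0\in D$. Let $o=o_0+w$ with $w\in D^\perp$. The first layer will compute $y=z-o$.

The translated prompt is $\sum_k\pi_k\mathcal N(n_k-o,I_d)$. It has the same space $D$, and its perpendicular component is $n_\perp-w$. Let $G_o$ be its map $G$. The norms $\|n_k-o\|$ are equal, so the posterior weights satisfy

$$
\pi_ke^{-\|z-n_k\|^2/2}\propto\pi_ke^{(n_k-o)^\top y}.
$$

Hence $\tilde G(z)=o+G_o(y)$, and

$$
f^\star(z)=Ay+v(w)+BPG_o(y),\qquad v(w)=(A+B)(o_0+w)+B(n_\perp-w).
$$

If the affine map $v$ is not identically zero on $D^\perp$, choose $w\notin\{0,n_\perp\}$ with $v(w)\neq0$. This is possible because $D^\perp\neq\{0\}$. Case (a) of Lemma 11, applied to the translated prompt, provides the second layer. If $v\equiv0$, choose $w=n_\perp$ and use case (b).

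It remains to realize $z\mapsto z-o$ on the original prompt. If $n_\perp\neq0$, both choices have $w\neq0$, so $o\neq0$ and case (a) applies. If $n_\perp=0$, case (c) applies because $\bar n\neq0$. ∎

### C.6 Approximation rate (proof of Proposition 8)

**Step 1: Nonvanishing cumulants.** Choose $u$ with $u^\top n_1\neq u^\top n_2$, and let $g=g_u$ be the function of Appendix A.2 for the whitened prompt. Thus $g(t)=t\|u\|^2+u^\top G(tu)$. All its derivatives of positive order are bounded.

The number $g^{(j)}(0)$ is the cumulant of order $j+1$ of the projected prompt, and is a polynomial in the weights. It is nonconstant for $j=0$ and positive for $j=1$. For $j\geq2$, its value at the weights $(1-\epsilon,\epsilon,0,\ldots,0)$ is

$$
\epsilon\,\bigl(u^\top(n_2-n_1)\bigr)^{j+1}+O(\epsilon^2).
$$

None of these polynomials vanishes identically on the simplex. For almost every weight vector, we therefore have $g^{(j)}(0)\neq0$ for all $j\geq0$.

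**Step 2: From heads to polynomials.** Let $x\in\mathbb R^r$ be orthonormal coordinates of $Pz$. For $v\in\mathbb R^d$ and $a\in\mathbb R^r$, the map $z\mapsto v\,g(a^\top x)$ is a single head.

Fix $N\geq1$ and $\alpha\in\{0,\ldots,N\}^r$. Take the mixed forward difference of order $\alpha$ and step $\tau$ of $a\mapsto g(a^\top x)$ at $a=0$, and divide it by $\tau^{|\alpha|}$. As $\tau\to0$, it converges to $g^{(|\alpha|)}(0)x^\alpha$. For $\alpha\neq0$ it is dominated by $\|g^{(|\alpha|)}\|_\infty|x^\alpha|$, so the convergence holds in $L^2$.

All these differences use the same $(N+1)^r$ values of $a$. So every $\mathbb R^d$-valued polynomial of degree at most $N$ in each $x_i$ is a limit of layers with $(N+1)^r$ heads. Two more heads give $Az$, as the limit of $\tau^{-1}A\Sigma^{-1}(\varphi_{\tau I}-\varphi_0)$ with $\Sigma=\nabla^2\Lambda(0)$.

**Step 3: Polynomial approximation.** Write $F(x)=B\tilde G(z)$. For small $\eta>0$, all the exponentials in its denominator have arguments in $[-\pi/3,\pi/3]$ when $\max_i|\operatorname{Im}x_i|\leq\eta$. The real part of the denominator is then at least half the sum of the moduli of its terms. So $F$ is holomorphic and bounded on this tube.

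We use Bernstein's estimate: a function that is holomorphic and bounded by $C$ inside the Bernstein ellipse of parameter $\varrho$ has $j$-th Chebyshev coefficient at most $2C\varrho^{-j}$ (Trefethen, 2013, Theorem 8.1). Apply it in each variable to $F(R\,\cdot)$, with $R\geq1$ and $\varrho=1+\eta/R$. The tensor Chebyshev coefficients are at most $C\varrho^{-|\alpha|}$.

Let $F_N$ be the truncation at degree $N$ in each variable. On $[-R,R]^r$,

$$
\|F-F_N\|\leq CR^r(1+\eta/R)^{-N}.
$$

The $j$-th Chebyshev polynomial is bounded by $(2\max(1,|t|))^j$ at $t$, and $2t\leq e^{t^2}$ for $t\geq1$. Outside the cube, it follows that

$$
\|F(x)-F_N(x)\|\leq C(N+1)^r\exp\bigl(Nr\|x\|^2/R^2\bigr).
$$

Choose $\lambda\in(0,1]$ with $\mathbb Ee^{\lambda\|x\|^2}<\infty$ under the query law, and set $R^2=4Nr/\lambda$. The complement of the cube then contributes at most $C(N+1)^{2r}e^{-\lambda R^2/2}=C(N+1)^{2r}e^{-2Nr}$ to the squared error. Combining the two bounds gives

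$$
\|F-F_N\|_{L^2}^2\leq Ce^{-\kappa\sqrt N}
$$

for some $\kappa>0$. Take the largest $N$ with $(N+1)^r+2\leq H$, and adjust the constants to cover small $H$. ∎
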